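\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\balpha}{\bm\alpha}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\bxi}{\bm\xi}
\newcommand{\ba}{\bm a}\newcommand{\bb}{\bm b}\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}\newcommand{\bff}{\bm f}\newcommand{\bo}{\bm o}
\newcommand{\bp}{\bm p}\newcommand{\bq}{\bm q}\newcommand{\br}{\bm r}
\newcommand{\bs}{\bm s}\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bC}{\bm C}
\newcommand{\bF}{\bm F}\newcommand{\bI}{\bm I}\newcommand{\bM}{\bm M}
\newcommand{\bS}{\bm S}\newcommand{\bX}{\bm X}\newcommand{\bY}{\bm Y}
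\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Periodic Weights for Distributed Dual Coordinate Ascent\\ with Imbalanced Data on a Tree Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much periodic aggregation weights can speed up the distributed dual coordinate ascent of Cho, Lai and Xu. Let $L_1\ge\dots\ge L_K$ split the condition number in proportion to the data held by the children of the root. In the worst case, data-proportional weights need at least $L_1+\dots+L_K$ root rounds per constant-factor reduction of the error, and the best constant weights need $\Theta(1+L_2+\dots+L_K)$. We construct weights of period four that, with accurate local solves, need $O(1+\sqrt{L_2}+L_3+\dots+L_K)$ rounds for all smooth convex losses. No momentum variable is added. We then prove that no real weights of bounded period do better, even for ridge regression. The two bounds match for every number of children and every imbalance.
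\end{abstract}

\section{Introduction}

Training data for machine learning are often collected and kept at many sites, and the sites seldom hold equal amounts. Since communication between sites is slow, the number of communication rounds is a main cost of training.

Distributed dual coordinate ascent \cite{yang,jaggi} lets each site improve its own dual variables and then combines the updates. Cho, Lai and Xu carried this method from star networks to trees \cite{cho21}. For imbalanced data they introduced GDCA-Tree \cite{cho23}, in which a parent multiplies the update of each child by a weight, and they chose the weights proportional to the data sizes.

In this paper, we ask how far the choice of weights can go. We keep the state and the local subproblems of GDCA-Tree, but allow the weights at the root to be any real numbers that repeat periodically. Let $L_1\ge\dots\ge L_K$ be the children's shares of the condition number. We obtain the following worst-case numbers of root rounds per constant-factor reduction of the error.
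\begin{center}
\begin{tabular}{lll}
\hline
Weights & Root rounds & Statement\\
\hline
Proportional to data \cite{cho23} & at least $L_1+L_2+L_3+\dots+L_K$ & Proposition \ref{prop:const}\\
Best constant & $\Theta(1+L_2+L_3+\dots+L_K)$ & Proposition \ref{prop:const}\\
Best of a fixed period $\tau\ge4$ & $\Theta(1+\sqrt{L_2}+L_3+\dots+L_K)$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The last line is the main result. Weights can remove the cost of the largest child and reduce the cost of the second to its square root. With a bounded period, they gain only a constant factor on the remaining children. When the root has two children, as in both experiments of \cite{cho23}, weights alone give full Nesterov acceleration.

\textbf{Notations:} Bold letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm. The data below the $k$-th child have index set $[k]$, and the subscript $[k]$ selects these entries or columns. We write $\rho(\bX)$ for the spectral radius and $\off(\bX)$ for $\bX$ with its diagonal set to zero. The superscripts $(t)$ and $\star$ mark the $t$-th round and the optimum.

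\section{Problem Formulation}

Let $\bx_1,\dots,\bx_m\in\R^d$ satisfy $\|\bx_i\|\le1$. Let the losses $\ell_i$ be convex, $1/\gamma$-smooth and bounded below, and let $\lambda>0$. We consider the primal and dual problems
\[
\min_{\bw}\ \frac\lambda2\|\bw\|^2+\frac1m\sum_{i=1}^m\ell_i(\bw^T\bx_i),
\qquad
\max_{\balpha}\ D(\balpha)\triangleq-\frac\lambda2\|\bA\balpha\|^2-\frac1m\sum_{i=1}^m\ell_i^*(-\alpha_i),
\]
where $\bA$ has columns $\bx_i/(\lambda m)$. The root has $K\ge2$ children, whose subtrees hold $m_1\ge\dots\ge m_K\ge1$ data points. We put
\[
L_k\triangleq\frac{m_k}{\lambda m\gamma},\qquad c_k\triangleq\frac{L_k}{1+L_k},\qquad \kappa\triangleq\frac1{\lambda\gamma}=\sum_kL_k,
\]
with $L_3=0$ if $K=2$.

The \emph{proposal} of child $k$ is the maximizer of $D$ over $\balpha_{[k]}$ with the other blocks fixed. Starting from $\balpha^{(0)}=\bm0$, a root round of GDCA-Tree computes all proposals $\hat\balpha_{[k]}$ from $\balpha^{(t-1)}$ in parallel and sets
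\begin{equation}\label{eq:round}
\balpha^{(t)}_{[k]}=\balpha^{(t-1)}_{[k]}+\beta_k^{(t)}\big(\hat\balpha_{[k]}-\balpha^{(t-1)}_{[k]}\big),\qquad \bw^{(t)}=\bA\balpha^{(t)}.
\end{equation}
This is the case of exact local solves in \cite{cho23}. Inexact solves are treated in Corollary \ref{cor:inexact} and at the end of Section \ref{sec:budget}. We count root rounds, not the work inside the subtrees.

A \emph{schedule} is a sequence of real weights $\beta_k^{(t)}$, which may depend on $\lambda$, $\gamma$ and the sizes $m_k$. It has period $\tau$ if $\beta_k^{(t+\tau)}=\beta_k^{(t)}$. Its worst-case rate and round complexity are
\[
\theta\triangleq\sup\ \limsup_{t\to\infty}\|\bw^{(t)}-\bw^\star\|^{1/t},\qquad \T\triangleq\frac1{1-\theta}.
\]
The supremum is over all dimensions, data and losses with these parameters, and $\T=\infty$ if $\theta\ge1$. The primal and dual sub-optimalities are both at least $\frac\lambda2\|\bw^{(t)}-\bw^\star\|^2$, so lower bounds on $\T$ also limit their decay.

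\section{Review of Weighted and Accelerated Distributed Algorithms}

The weights in \cite{jaggi,cho21,cho23} are constant and sum to one. CoCoA$^+$ \cite{ma15} permits larger weights by changing the local subproblems. For smooth losses, these guarantees are linear in the condition number. Our constant weights use two known ideas. They are importance weights of the form $1+L_k$ \cite{rt}, and the fact that two-block alternating minimization depends only on the better conditioned block \cite{bt}.

Methods that store additional vectors reach the $\sqrt\kappa$ rate, which is optimal among span methods \cite{as15,scaman}. For instance, accelerated proximal gradient \cite{nesterov}, with the largest child in the proximal step, has round complexity $O(\sqrt{1+L_2+\dots+L_K})$. For sharp rates of splitting methods with two functions, see \cite{br}. The work closest to our upper bound is that of Chambolle and Pock \cite{cp}. They view two-block dual ascent as a proximal gradient method and add explicit momentum. For $K=2$, our schedule reproduces such a momentum iteration. What is new is that \eqref{eq:round} itself can carry the momentum, and can protect it while other children move.

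Classical acceleration by step sizes alone concerns quadratics. It includes Chebyshev cycles, whose length grows like $\sqrt\kappa$ \cite{young53}, and over-relaxation for two blocks \cite{young54}. For general smooth functions, silver step sizes give about $\kappa^{0.79}$ for gradient and proximal gradient descent, again with a growing period \cite{ap,ba}. Our schedule has period four and covers all smooth convex losses.

Lower bounds obtained from characteristic polynomials appear in \cite{ass}. The term $\sqrt{L_2}$ below follows from a standard Chebyshev argument. To our knowledge, the term $L_3+\dots+L_K$ is new. It separates periodic weights from methods with additional memory.

\section{Periodic weights for dual coordinate ascent in a tree network}

We address two questions. (Q1) Which rate can periodic weights attain? (Q2) What prevents a better one?

We first center the problem at its optimum. For a dual block $\balpha_{[k]}$, put
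\[
\bu_k\triangleq\bA_{[k]}(\balpha_{[k]}-\balpha_{[k]}^\star),\qquad
h_k(\bu_k)\triangleq\frac1{\lambda m}\sum_{i\in[k]}\big(\ell_i^*(-\alpha_i)-\ell_i^*(-\alpha_i^\star)\big)+\ip{\bw^\star}{\bu_k}.
\]
In this notation every argument of $h_k$ carries its dual block with it, and $\bm0$ carries $\balpha^\star_{[k]}$. Then
\[
\Phi\triangleq\frac{D(\balpha^\star)-D(\balpha)}\lambda=\frac12\Big\|\sum_k\bu_k\Big\|^2+\sum_kh_k(\bu_k).
\]
Each $\ell_i^*$ is $\gamma$-strongly convex and $\|\bA_{[k]}\|^2\le m_k/(\lambda m)^2$, so $h_k(\bu)-\|\bu\|^2/(2L_k)$ is convex in the dual block. If the other blocks sum to $\bo$, the proposal $\bv$ \emph{against} $\bo$ minimizes $h_k(\bv)+\frac12\|\bo+\bv\|^2$. Hence
\begin{equation}\label{eq:opt}
h_k(\bu)\ge h_k(\bv)-\ip{\bo+\bv}{\bu-\bv}+\frac{\|\bu-\bv\|^2}{2L_k}\qquad\text{for all }\bu.
\end{equation}
It follows that $\bv$ is a $1$-Lipschitz function of $\bo$, and that replacing $\bu$ by $\bv$ lowers $\Phi$ by at least $\frac12\|\bu-\bv\|^2$. The proposal against $\bm0$ is $\bm0$, so \eqref{eq:opt} also gives
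\begin{equation}\label{eq:growth}
h_k(\bu)\ge\frac{\|\bu\|^2}{2L_k},\qquad h_k(\bv)\le-\ip{\bo+\bv}{\bv}.
\end{equation}
Consider a round that starts with total $\bs=\sum_j\bu_j$ and has proposals $\bv_k=\bu_k+\br_k$. Put $G_k\triangleq h_k(\bu_k)-h_k(\bv_k)-\ip{\bs}{\br_k}$. Since $\bo+\bv_k=\bs+\br_k$, \eqref{eq:opt} and \eqref{eq:growth} yield
\begin{align}
G_k&\ge\Big(1+\frac1{2L_k}\Big)\|\br_k\|^2\ge\frac{\|\br_k\|^2}{2c_k},\label{eq:G}\\
h_k(\bu_k)&\le G_k-\ip{\bs}{\bu_k}-\ip{\br_k}{\bu_k}-\|\br_k\|^2.\label{eq:h}
\end{align}

We now define the schedule. Let
\[
R\triangleq1+\sum_{k\ge3}L_k,\qquad N\triangleq R+\sqrt{L_2},\qquad \nu\triangleq N^{-1/2},\qquad \eta_k\triangleq\frac{1+L_k}{8R}\quad(k\ge3).
\]
\begin{center}
\begin{tabular}{cccc}
\multicolumn{4}{c}{\textbf{Algorithm 1:} Repeat \eqref{eq:round} with these four rows of weights.}\\
\hline
Round & $\beta_1$ & $\beta_2$ & $\beta_k$, $k\ge3$\\
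\hline
1 & $1$ & $1$ & $0$\\
2 & $0$ & $1-\nu$ & $0$\\
3 & $0$ & $1+N$ & $\eta_k$\\
4 & $0$ & $1-\nu+\nu^3$ & $0$\\
\hline
\end{tabular}
\end{center}
The offset between the block of child 2 and its proposal acts as momentum. Round 2 shrinks this offset, so that the small children barely see it. Round 3 enlarges it while they move, so that their updates barely change it. Round 4 restores its scale. The block of child 2 may leave the domain of $D$ in between. This is harmless, because a child's proposal does not depend on its own block.

\begin{theorem}\label{thm:upper}
For all data, all losses as in Section 2 and all $n\ge0$, Algorithm 1 satisfies
\[
D(\balpha^\star)-D(\balpha^{(4n+1)})\le\frac{37}{27}\Big(1+\frac1{74N}\Big)^{-n}\big(D(\balpha^\star)-D(\bm0)\big).
\]
In particular, $\T=O(1+\sqrt{L_2}+L_3+\dots+L_K)$ with an absolute constant.
\end{theorem}

\begin{proof}
At the start of a period, write $\ba=\bu_1$, $\bu=(\bu_k)_{k\ge3}$ and $\bz=\sum_{k\ge3}\bu_k$. Let $\bb$ be the proposal of child 2 and let $\bp=\bu_2-\bb$. Define
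\[
E\triangleq\Phi(\ba,\bb,\bu)+\tfrac12\|\bp\|^2,\qquad
Q\triangleq\sum_{k\ge3}\frac{\|\bu_k\|^2}{2\eta_k},\qquad
W\triangleq Q+\ip{\bp}{\bb+\bz}+\tfrac12\|\bp\|^2.
\]
A superscript $+$ marks the same quantities one period later. The initial value of $E$ is at most the initial value of $\Phi$, by the remark after \eqref{eq:opt}.

\emph{Step 1: the four rounds.} Round 1 produces the state $(\ba^+,\bb,\bu)$, where $\ba^+$ is the proposal against $\bb+\bp+\bz$. Let $\hat\bb$ be the proposal of child 2 against $\ba^++\bz$, and put
\[
\bd=\hat\bb-\bb,\qquad \hat\bs=\ba^++\hat\bb+\bz,\qquad \hat\Phi=\Phi(\ba^+,\hat\bb,\bu),\qquad \hat E=\hat\Phi+\tfrac12\|\bd\|^2.
\]
Round 2 gives $\bu_2=\hat\bb-\nu\bd$, so round 3 starts with total $\bs=\hat\bs-\nu\bd$. Round 3 gives $\bu_2=\hat\bb+\bd/\nu$ and $\bu_k^+=\bu_k+\eta_k\br_k$ for $k\ge3$. Put $\bdelta=\bz^+-\bz$, $\bq=\bb^+-\hat\bb$ and $G=\sum_{k\ge3}\eta_kG_k$. Round 4 gives $\bp^+=(1-\nu^2)(\bd-\nu\bq)$. We have
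\begin{equation}\label{eq:small}
\|\bq\|^2\le\|\bdelta\|^2\le\Big(\sum_{k\ge3}2c_k\eta_k\Big)G\le\frac G4,
\qquad
\|\bp^+\|^2\le(1-\nu^2)\|\bd\|^2+\|\bdelta\|^2.
\end{equation}
The first chain uses the Lipschitz property, Cauchy--Schwarz and \eqref{eq:G}. The last inequality is the convexity of $\|\cdot\|^2$ with coefficients $1-\nu^2$ and $\nu^2$.

\emph{Step 2: $E$ decreases.} By \eqref{eq:opt} for child 1,
\[
\Phi(\ba,\bb,\bu)\ge\Phi(\ba^+,\bb,\bu)-\ip{\bp}{\ba-\ba^+}+\tfrac12\|\ba-\ba^+\|^2\ge\Phi(\ba^+,\bb,\bu)-\tfrac12\|\bp\|^2.
\]
Replacing $\bb$ by $\hat\bb$ gains at least $\frac12\|\bd\|^2$, so
\begin{equation}\label{eq:sandwich}
\hat E\le\Phi(\ba^+,\bb,\bu)\le E.
\end{equation}
The convexity of $h_k$ for $k\ge3$ gives
\[
\Phi(\ba^+,\bb^+,\bu^+)\le\Phi(\ba^+,\hat\bb,\bu^+)\le\hat\Phi-G+\nu\ip{\bd}{\bdelta}+\tfrac12\|\bdelta\|^2.
\]
Using $\nu\ip{\bd}{\bdelta}\le\frac{\nu^2}4\|\bd\|^2+\|\bdelta\|^2$ and \eqref{eq:small}, we obtain
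\begin{equation}\label{eq:diss}
E^+\le\hat E-\frac{\nu^2}4\|\bd\|^2-G+2\|\bdelta\|^2\le\hat E-\frac{\|\bd\|^2}{4N}-\frac G2.
\end{equation}

\emph{Step 3: the decrease controls the gap.} Apply the second inequality of \eqref{eq:growth} to $\ba^+$ and $\hat\bb$, and apply \eqref{eq:h} to $k\ge3$, where $1/(8R)\le\eta_k\le1$. This gives
\begin{gather*}
h_1(\ba^+)\le-\ip{\hat\bs+\bp-\bd}{\ba^+},\qquad h_2(\hat\bb)\le-\ip{\hat\bs}{\hat\bb},\\
\sum_{k\ge3}h_k(\bu_k)\le8RG-\ip{\hat\bs-\nu\bd}{\bz}+Q-Q^+.
\end{gather*}
Let $\by=\hat\bb+\bz$, so that $\ba^+=\hat\bs-\by$. Adding the three bounds and using $\ip{\bd-\bp}{\hat\bs}\le\frac12\|\hat\bs\|^2+\frac12\|\bd-\bp\|^2$, we get
\[
\hat\Phi\le\tfrac12\|\bd-\bp\|^2+\ip{\bp-\bd}{\by}+\nu\ip{\bd}{\bz}+8RG+Q-Q^+.
\]
Since $\by=\bb+\bz+\bd=\bb^++\bz^+-\bq-\bdelta$, the right side equals
\[
W-W^++\tfrac12\|\bd\|^2+8RG
+\underbrace{\tfrac12\|\bp^+\|^2+\ip{\bp^+}{\bq+\bdelta}}_{(A)}
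+\underbrace{\ip{\bp^+-\bd}{\by}+\nu\ip{\bd}{\bz}}_{(B)}.
\]
By \eqref{eq:small}, $(A)\le\|\bp^+\|^2+\frac12\|\bq+\bdelta\|^2\le\|\bd\|^2+3\|\bdelta\|^2$. By \eqref{eq:growth} and Cauchy--Schwarz, $\|\by\|^2\le2N^2\hat\Phi$ and $\|\bz\|^2\le2N\hat\Phi$. Also $\|\bp^+-\bd\|\le\nu^2\|\bd\|+\nu\|\bdelta\|$. Therefore
\[
(B)\le\sqrt{2\hat\Phi}\,\big(2\|\bd\|+\sqrt N\|\bdelta\|\big)\le\tfrac12\hat\Phi+5\|\bd\|^2+5N\|\bdelta\|^2.
\]
Collecting terms with $1\le R\le N$, and then using \eqref{eq:sandwich} and \eqref{eq:diss},
\begin{equation}\label{eq:virial}
\tfrac12\hat E\le W-W^++7\|\bd\|^2+10NG\le W-W^++28N(E-E^+).
\end{equation}

\emph{Step 4: contraction.} By \eqref{eq:growth}, $0\le Q+\frac12\|\bp\|^2\le8NE$ and $|\ip{\bp}{\bb+\bz}|\le NE$. So $V\triangleq28NE+W$ satisfies $27NE\le V\le37NE$. By \eqref{eq:diss} and \eqref{eq:virial},
\[
V-V^+\ge\tfrac12E^+\ge\frac{V^+}{74N}.
\]
We iterate this $n$ times. By \eqref{eq:sandwich}, the value of $\Phi$ after round $4n+1$ is at most the value of $E$ after $n$ periods, which proves the displayed bound. By \eqref{eq:growth} it controls every $\|\bu_k\|$ at that time. The next three rounds enlarge these norms by a factor independent of $n$, so $\theta\le(1+1/(74N))^{-1/8}$.
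\end{proof}

For $K=2$, rounds 2--4 merge into one. The schedule then alternates between $(\beta_1,\beta_2)=(1,1)$ and $(0,2-1/N)$.

In a deeper tree, the children compute their proposals iteratively. The next statement shows that polynomially small local errors suffice. A linearly convergent inner solver, started from a feasible block, reaches them in logarithmically many iterations.

\begin{corollary}\label{cor:inexact}
Suppose every returned block is within $\lambda\zeta$ of the optimal value of its local subproblem. Then Algorithm 1 satisfies
\[
D(\balpha^\star)-D(\balpha^{(4n+1)})\le2\Big(1-\frac1{150N}\Big)^n\big(D(\balpha^\star)-D(\bm0)\big)+\mathrm{poly}(K,N)\,\lambda\zeta.
\]
\end{corollary}

\begin{proof}
Let $\Gamma$ denote factors polynomial in $K$ and $N$. Run one exact and one inexact period from the same state. A returned vector is within $\sqrt{2\zeta}$ of the corresponding proposal, and proposals are $1$-Lipschitz. So all vectors have norm at most $\Gamma\sqrt{E+\zeta}$, and corresponding vectors of the two runs differ by at most $\Gamma\sqrt\zeta$.

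If $\tilde\bv$ is returned against $\tilde\bo$ and $\bv$ is its counterpart in the exact run, then
\[
h_k(\tilde\bv)\le h_k(\bv)+\tfrac12\|\tilde\bo+\bv\|^2-\tfrac12\|\tilde\bo+\tilde\bv\|^2+\zeta\le h_k(\bv)+\Gamma\sqrt{\zeta(E+\zeta)}.
\]
The same comparison holds for the two values of $\bb^+$. The proof of Theorem \ref{thm:upper} is unchanged if $h_k(\bu_k^+)$ in $E^+$ is replaced by its upper bound $(1-\eta_k)h_k(\bu_k)+\eta_kh_k(\bv_k)$. Hence the inexact run has
\[
V^+\le\Big(1-\frac1{75N}\Big)V+\Gamma\sqrt{\zeta(E+\zeta)}\le\Big(1-\frac1{150N}\Big)V+\Gamma\zeta.
\]
In the same way, \eqref{eq:sandwich} gives $\Phi\le1.4E+\Gamma\zeta$ after round 1. Iterating completes the proof.
\end{proof}

\subsection{Impact of the second and third largest children on the convergence speed}

We turn to (Q2). The following theorem places no restriction on the signs, sizes or sums of the weights.

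\begin{theorem}\label{thm:lower}
There are an absolute constant $a>0$ and constants $a_\tau>0$ depending only on $\tau$ such that every schedule of period $\tau$ satisfies
\begin{align}
\T&\ge a\,\big(1+\sqrt{L_2}+L_3/\tau\big),\label{eq:low1}\\
\T&\ge a_\tau\big(1+\sqrt{L_2}+L_3+\dots+L_K\big).\label{eq:low2}
\end{align}
Both bounds hold already for ridge regression with unit-norm data in $\R^K$.
\end{theorem}

We may assume $\theta<1$, and we put $g\triangleq1-\theta^\tau$. The hard instances have $\ell_i(s)=(s-y_i)^2/(2\gamma)$. All data points of child $k$ equal one unit vector $\be_k$ and share one label. Each dual block then has equal entries, and we may write $\bu_k=\sqrt{c_k}\,\xi_k\be_k$ and $h_k=\|\bu_k\|^2/(2L_k)$. In these coordinates the proposal of child $k$ is $-(\bC\bxi)_k$, where
\[
C_{jk}=\sqrt{c_jc_k}\,\ip{\be_j}{\be_k}\quad(j\ne k),\qquad C_{kk}=0.
\]
With $\bB_t=\mathrm{diag}(\beta_1^{(t)},\dots,\beta_K^{(t)})$, one period multiplies $\bxi$ by
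\[
\bM(\bC)\triangleq\big(\bI-\bB_\tau(\bI+\bC)\big)\cdots\big(\bI-\bB_1(\bI+\bC)\big).
\]
Let $\mathcal C$ be the set of matrices $\bC$ that arise in this way. It is convex, because Gram matrices with unit diagonal form a convex set. It contains $\off(\bff\bff^T)$ for every real $\bff$ with $f_k^2\le c_k$, and in particular it contains $\bm0$.

The labels can produce any initial error $\bxi$. If the $\be_k$ are linearly independent, then $\|\bw-\bw^\star\|$ is a norm of $\bxi$. Such instances are dense in $\mathcal C$, so the continuity of $\rho$ gives
\begin{equation}\label{eq:stable}
\rho(\bM(\bC))\le\theta^\tau=1-g\qquad\text{for all }\bC\in\mathcal C.
\end{equation}

We need Bernstein's growth inequality for the spectral radius. It is a standard consequence of Vesentini's theorem \cite{vesentini}, and we include a direct proof.

\begin{lemma}\label{lem:bern}
Let $\bX(z)$ be a square matrix polynomial of degree at most $\tau$, with $\rho(\bX(x))\le r$ on $[-1,1]$. Then $\rho(\bX(z))\le r\,|z+\sqrt{z^2-1}|^\tau$ for all $z\in\C$, with the branch of modulus at least one.
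\end{lemma}

\begin{proof}
The matrix $\bY(s)=s^\tau\bX((s+s^{-1})/2)$ is a polynomial in $s$. If its size is $n_0$, then $|\tr\bY(s)^n|\le n_0r^n$ for $|s|=1$, and hence for $|s|\le1$. Now use $\rho(\bY)=\limsup_n|\tr\bY^n|^{1/n}$ at $s=1/(z+\sqrt{z^2-1})$.
\end{proof}

The next lemma is the obstruction created by a third child. Three children with nearly parallel data have two slow modes and only one further mode that could hold momentum. Accelerating both slow modes makes the method unstable on another instance.

\begin{lemma}\label{lem:three}
Let $\bX(\epsilon)$ be a real $3\times3$ matrix polynomial of degree at most $\tau$, with $\operatorname{rank}\bX(0)\le1$. Let $0<\epsilon_0\le1$ and $g_0>0$. Suppose that, for all $\epsilon\in[\epsilon_0,1]$, every eigenvalue $\mu$ of $\bX(\epsilon)$ has $|\mu|\le1$ and $\operatorname{Re}\mu\ge g_0$. Then $g_0\le C_0\tau^2\epsilon_0$ for an absolute constant $C_0$.
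\end{lemma}

\begin{proof}
Put $x=\tau^2\epsilon$, $x_0=\tau^2\epsilon_0$ and $\Lambda=g_0/x_0$. We must bound $\Lambda$. Since $g_0\le1$, we may assume $x_0\le1/2$. The affine map of $[\epsilon_0,1]$ onto $[-1,1]$ with $\epsilon_0\mapsto1$ sends the disc $|x|\le1$ into $|z-1|\le6/\tau^2$. Lemma \ref{lem:bern} gives $\rho(\bX)\le(1+13/\tau)^\tau\le e^{13}$ on this disc.

Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of the eigenvalues. All $2\times2$ minors of $\bX(0)$ vanish, so
\[
\sigma_1=q_1(x),\qquad\sigma_2=x\,q_2(x),\qquad\sigma_3=x^2q_3(x)
\]
with polynomials $q_j$. By the maximum principle and Cauchy's estimate, there is an absolute constant $H\ge1$ with $|q_j|\le H$ and $|q_j'|\le H$ on $[0,1/2]$.

For $x\in[x_0,1/2]$, the eigenvalues are closed under conjugation and have real parts at least $g_0$. Thus all $\sigma_j$ are positive, and
\begin{equation}\label{eq:hurwitz}
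\sigma_3\ge g_0^3,\qquad\frac{\sigma_2}{\sigma_3}\le\frac3{g_0},\qquad\frac{\sigma_1}{\sigma_3}\le\frac3{g_0^2},\qquad
\sigma_1\sigma_2-\sigma_3=\prod_{i<j}(\mu_i+\mu_j)>0.
\end{equation}
The last inequality is the Routh--Hurwitz condition.

Suppose $\Lambda\ge2H$, and put $x_1=q_3(x_0)/\Lambda\le1/2$. The first three inequalities of \eqref{eq:hurwitz} at $x_0$ give
\[
x_1\ge\Lambda^2x_0\ge x_0,\qquad q_2(x_0)\le3x_1,\qquad q_1(x_0)\le3x_1/\Lambda\le3x_1.
\]
Hence $q_1(x_1)$ and $q_2(x_1)$ are at most $(3+H)x_1$, while $q_3(x_1)\ge(\Lambda-H)x_1$. The last inequality of \eqref{eq:hurwitz} at $x_1$ reads $q_1q_2>x_1q_3$. It gives $\Lambda<H+(3+H)^2$.
\end{proof}

Let $\bar\beta_k\triangleq\min\{1,\max_t|\beta_k^{(t)}|\}$. Take any set $J$ of three children, and let $\epsilon_J=\max_{k\in J}1/(1+L_k)$. For $\epsilon\in[\epsilon_J,1]$, the matrix $\bC=(1-\epsilon)\off(\bm1_J\bm1_J^T)$ lies in $\mathcal C$. The corresponding $\bM$ is block diagonal, with a $3\times3$ block $\bM_J(\epsilon)$.

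At $\epsilon=0$ this block fixes every vector with zero sum, so $\bI-\bM_J(0)$ has rank at most one. By \eqref{eq:stable}, the eigenvalues of $\bI-\bM_J(\epsilon)$ on $[\epsilon_J,1]$ have real part at least $g$ and modulus at most $2$. If all weights in $J$ have modulus at most $b\le1$, then also $\|\bI-\bM_J\|\le(1+3b)^\tau-1\le4^\tau b$. Dividing $\bI-\bM_J$ by the smaller bound and applying Lemma \ref{lem:three}, we obtain
\begin{equation}\label{eq:triple}
g\le C_0\,\tau^2\,\epsilon_J\min\Big\{2,\ 4^\tau\max_{k\in J}\bar\beta_k\Big\}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:low1}]
Clearly $\T\ge1$. Let $C_{12}=C_{21}=c_2z$ be the only nonzero entries of $\bC$. Then $\bC\in\mathcal C$ for $z\in[-1,1]$. At $z=1/c_2$ the matrix $\bI+\bC$ is singular, so $\bM$ has eigenvalue $1$. Lemma \ref{lem:bern} and \eqref{eq:stable} give
\[
1-\theta\le\ln(1/\theta)\le\operatorname{arccosh}(1+1/L_2)\le\sqrt{2/L_2}.
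\]
For $K\ge3$, \eqref{eq:triple} with $J=\{1,2,3\}$ gives
\begin{equation}\label{eq:L3}
g\le\frac{2C_0\tau^2}{1+L_3}.
\end{equation}
If the right side is at most $1/2$, then $\tau(1-\theta)\le-\ln(1-g)\le2g$, so $\T\ge L_3/(4C_0\tau)$. Otherwise $L_3/\tau\le2\sqrt{C_0L_3}\le2\sqrt{C_0L_2}$, and the first bound suffices.
\end{proof}

\subsection{A budget for the weights of many children}\label{sec:budget}

To pass from $L_3$ to $L_3+\dots+L_K$, we show that the children compete for weight. In \cite{cho23} this is imposed by the constraint $\sum_k\beta_k=1$. The next lemma shows that stability alone forces a similar constraint on every periodic schedule.

\begin{lemma}\label{lem:budget}
If $\rho(\bM(\bC))\le1$ for all $\bC\in\mathcal C$, then $\sum_kc_k\bar\beta_k\le A_\tau$, where $A_\tau$ depends only on $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: complex couplings.} Let $\bff,\bff'\in\C^K$ have disjoint supports, with $|f_k|^2,|f'_k|^2\le c_k$. Let $\bC=\bff\bff'^T+\bff'\bff^T$. For real vectors,
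\[
\bC=\tfrac12\off\big((\bff+\bff')(\bff+\bff')^T\big)-\tfrac12\off\big((\bff-\bff')(\bff-\bff')^T\big).
\]
Splitting into real and imaginary parts, we can therefore write $\bC=\frac18\sum_{j=1}^8t_j\bC_j$ with $\bC_j\in\mathcal C$ and $|t_j|=4$. The same expression lies in $\mathcal C$ when all $t_j\in[0,1]$. Applying Lemma \ref{lem:bern} to one variable $z=2t_j-1$ at a time gives $\rho(\bM(\bC))\le19^{8\tau}$. So $\omega\triangleq20^{8\tau}$ is not an eigenvalue of $\bM(\bC)$.

\emph{Step 2: response matrices.} Let $\pi_k(x)=\prod_{t=1}^\tau(1-\beta_k^{(t)}x)$. Taking $\bC=\bm0$ shows $|\pi_k(1)|\le1<\omega$. Hence, for each $\bv\in\C^\tau$, the equations
\begin{equation}\label{eq:filter}
\xi^{(t)}=(1-\beta_k^{(t)})\xi^{(t-1)}+\beta_k^{(t)}v_t\quad(1\le t\le\tau),\qquad\xi^{(\tau)}=\omega\,\xi^{(0)}
\end{equation}
have a unique solution. Define the real $\tau\times\tau$ matrix $\bF_k$ by $\bF_k\bv=(\xi^{(0)},\dots,\xi^{(\tau-1)})$. Put $\bY_k=c_k\bF_k$, and for a set $I$ of children put
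\[
Z(I)\triangleq\Big\{\sum_{k\in I}s_k\bY_k:\ s_k\in[-1,1]\Big\}.
\]
We claim that
\begin{equation}\label{eq:disjoint}
\rho(\bS)<1\quad\text{whenever }\bS\in Z(I)\cap Z(J)\text{ and }I\cap J=\emptyset.
\end{equation}
Suppose instead that $\bS\bv=\mu\bv$ with $|\mu|\ge1$ and $\bv\ne\bm0$. Taking complex square roots of the numbers $s_kc_k/\mu$, we find $\bff,\bff'$ as in Step 1 with $\sum_kf_k^2\bF_k=\sum_k(f_k')^2\bF_k=\bS/\mu$. Set $\bxi_k=(f_k-f'_k)\bF_k\bv\in\C^\tau$. Then $\sum_jf_j\bxi_j=\bv$ and $\sum_jf'_j\bxi_j=-\bv$, so
\[
\bxi_k=\bF_k\Big(-\sum_jC_{kj}\bxi_j\Big)\qquad\text{for all }k.
\]
This is a nonzero trajectory of the iteration with coupling $\bC$, and one period multiplies it by $\omega$. That contradicts Step 1.

\emph{Step 3: summing over the children.} The matrices $\bY_k$ lie in a real space of dimension $r=\tau^2$. Choose among them a basis of their span with maximal volume, indexed by $I_0$. By Cramer's rule, every $\bY_k$ lies in $Z(I_0)$. Choose $J_0$ in the same way among the remaining children, and let $U$ be the set of all others. Then $|I_0|,|J_0|\le r$, and $\bY_k\in Z(I_0)\cap Z(J_0)$ for $k\in U$.

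Let $\bS=\sum_{k\in U}s_k\bY_k\in Z(U)$. The polytope $\{\bm t\in[0,1]^U:\sum_kt_ks_k\bY_k=\bS/2\}$ is nonempty, so it has a vertex with at most $r$ fractional coordinates. At this vertex let $I_1=\{k:t_k=1\}$ and $J_1=\{k:t_k=0\}$. Each fractional term lies in $Z(I_0)$, so $\bS/2\in rZ(I_0\cup I_1)$. Since also $\bS/2=\sum_k(1-t_k)s_k\bY_k$, we have $\bS/2\in rZ(J_0\cup J_1)$. By \eqref{eq:disjoint}, $\rho(\bS)<2r$.

Now choose in $Z(U)$ a basis of its span with maximal volume, as in Auerbach's lemma. Its coordinate functionals $\phi_i$, at most $r$ in number, are bounded by one on $Z(U)$. This means $\sum_{k\in U}|\phi_i(\bY_k)|\le1$. Since $Z(U)$ is convex and symmetric, $\bY_k\in\big(\sum_i|\phi_i(\bY_k)|\big)Z(U)$. Therefore
\begin{equation}\label{eq:sumrho}
\sum_{k\in U}c_k\,\rho(\bF_k)\le2r\sum_i\sum_{k\in U}|\phi_i(\bY_k)|\le2r^2.
\end{equation}

\emph{Step 4: back to the weights.} We show that $\bar\beta_k\le2^{\tau+2}\omega\,\rho(\bF_k)$. This is clear if $\bar\beta_k=0$ or $\rho(\bF_k)>1/2$, so assume neither holds.

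If $\pi_k(x)=\omega$, then $\xi^{(t)}=\prod_{j\le t}(1-\beta_k^{(j)}x)$ solves \eqref{eq:filter} with $v_t=(1-x)\xi^{(t-1)}$. So $1/(1-x)$ is an eigenvalue of $\bF_k$. Since $\pi_k$ is not constant, it follows that $\rho(\bF_k)>0$, and every root $x_i$ of $\pi_k-\omega$ has modulus at least $\varrho\triangleq1/(2\rho(\bF_k))$. For $|x|\le\varrho$ we get
\[
|\pi_k(x)-1|\le(\omega-1)\Big(1+\prod_i|1-x/x_i|\Big)\le2^{\tau+1}\omega.
\]
Schwarz's lemma improves this to $|\pi_k(x)-1|\le2^{\tau+1}\omega|x|/\varrho$. Hence $\pi_k$ has no zero with $|x|<\varrho/(2^{\tau+1}\omega)$. Its zeros are the reciprocals of the nonzero weights, which proves the bound on $\bar\beta_k$.

With \eqref{eq:sumrho} and $c_k\bar\beta_k\le1$ on $I_0\cup J_0$, the lemma holds with $A_\tau=2r+2^{\tau+3}\omega r^2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:low2}]
For $K=2$ this is \eqref{eq:low1}. Let $K\ge3$ and $\Sigma=\sum_{k\ge3}L_k$. Since $\T\ge1/g$ and \eqref{eq:low1} holds, it suffices to bound $g\Sigma$ in terms of $\tau$.

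Call a child $k\ge3$ \emph{light} if $\bar\beta_k\le2A_\tau(1+L_k)/\Sigma$. Every other child $k\ge3$ has $c_k\bar\beta_k>2A_\tau L_k/\Sigma$. By Lemma \ref{lem:budget}, the values $L_k$ of the light children therefore sum to at least $\Sigma/2$. Divide the light children into classes $2^j\le1+L_k<2^{j+1}$, $j\ge0$.

If each class has at most two members, summing the geometric series gives $\Sigma/2\le8(1+L_3)$. Then \eqref{eq:L3} gives $g\Sigma\le32C_0\tau^2$. Otherwise, let $J$ consist of three members of one class. Then $\epsilon_J\le2^{-j}$ and $\max_{k\in J}\bar\beta_k\le2^{j+2}A_\tau/\Sigma$. Now \eqref{eq:triple} gives $g\Sigma\le4^{\tau+1}C_0\tau^2A_\tau$.
\end{proof}

Algorithm 1 can be padded with rounds of zero weights to any period $\tau\ge4$. So Theorems \ref{thm:upper} and \ref{thm:lower} match for every such fixed period, uniformly in $K$ and in the data sizes.

Tuning the number of local iterations does not avoid the lower bound. Suppose child $k$ is a leaf that runs a fixed number of steps of stochastic dual coordinate ascent with uniform sampling, as in \cite{cho23}. On the hard instances, one step moves $\xi_k$ toward its proposal by the fraction $(1+1/L_k)/(1+\lambda m\gamma)$ in expectation. This fraction does not depend on the directions $\be_j$ or on the labels. The mean error thus obeys the same recursion with rescaled weights, and Theorem \ref{thm:lower} holds for $\mathbb E\|\bw^{(t)}-\bw^\star\|$. If a child is a subtree with fixed inner weights and iteration counts, we place nonzero data only on its largest leaf. The same argument then applies, with $m_k$ replaced by the size of that leaf.

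\subsection{Constant weights and the role of the period}

Only one weight in Algorithm 1 lies outside $[0,1]$. The next proposition shows that acceleration requires both such a weight and variation in time.

\begin{proposition}\label{prop:const}
Let $S=1+L_2+\dots+L_K$.
\begin{enumerate}
\item[(i)] Every sequence of weights in $[0,1]$, even an aperiodic or adaptive one, has $\T\ge1+L_2$.
\item[(ii)] The weights $\beta_k=m_k/m$ of \cite{cho23} have $\T\ge\kappa$.
\item[(iii)] The best constant real weights have $\T=\Theta(S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $C_{12}=C_{21}=-\sigma$, with $0<\sigma<c_2$, be the only nonzero entries of $\bC$. On the first two coordinates, each round is a nonnegative matrix with row sums at least $\sigma$. Starting from $\xi_1=\xi_2=1$, both coordinates stay at least $\sigma^t$. Hence $\theta\ge c_2$.

Constant weights with $\theta<1$ lie in $(0,2)$, as $\bC=\bm0$ shows. The least eigenvalue of $\bB(\bI+\bC)$ is then the minimum of $\bv^T(\bI+\bC)\bv/\bv^T\bB^{-1}\bv$. Taking $\be_1=\be_2$ and $\bv=(c_1^{-1/2},-c_2^{-1/2},0,\dots,0)$ gives
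\[
1-\theta\le\frac{1/L_1+1/L_2}{1/\beta_1+1/\beta_2}.
\]
For $\beta_k=L_k/\kappa$ the right side is $1/\kappa$, which proves (ii). In general it is at most $2/L_2$. Together with \eqref{eq:low2}, this gives the lower bound in (iii).

For the upper bound, take $\beta_1=1/4$ and $\beta_k=(1+L_k)/(4S)$ for $k\ge2$. Let $G=\sum_k\beta_kG_k$. Since $\sum_k2c_k\beta_k\le1$, \eqref{eq:G} gives $\|\sum_k\beta_k\br_k\|^2\le G$. By convexity, a round lowers $\Phi$ by at least $G/2$. By \eqref{eq:growth}, $\|\bu_1\|^2=\|\bs-\sum_{k\ge2}\bu_k\|^2\le2S\Phi$, and so $\sum_k\|\bu_k\|^2/\beta_k\le16S\Phi$. Summing \eqref{eq:h} and using $\|\br_k\|^2\le G_k$, we obtain
\[
\Phi\le4SG+\sqrt{16S\Phi G}\le12SG+\Phi/2.
\]
Hence each round multiplies $\Phi$ by at most $1-1/(48S)$.
\end{proof}

The factor $1/\tau$ in \eqref{eq:low1} is sharp for ridge regression. There the constant weights above give an iteration $\bI-\bX$, where $\bX$ is self-adjoint in the norm $\sqrt\Phi$ and has spectrum in $[1/(96S),2]$. Multiplying these weights by a Chebyshev cycle \cite{young53} gives round complexity $O(\sqrt S+S/\tau)$. For three children of equal size, this matches \eqref{eq:low1} for every $\tau$.

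Some cases remain open. Our constant $a_\tau$ is exponentially small in $\tau$. We do not determine the best rate for periods two and three when $K\ge3$, nor the best rate of aperiodic weights for non-quadratic losses when $L_3+\dots+L_K\gg1+\sqrt{L_2}$.

\section{Numerical Examples}

The numbers in this section come from closed formulas, not from simulations. In both experiments of \cite{cho23}, the root has two children holding $80\%$ and $20\%$ of the data. We use this split with $\kappa=10^6$ and exact local solves. Those experiments use few local iterations, so they concern a different regime.

Consider the ridge instance with $\be_1=\be_2$, for which $1-c_1c_2\approx6.25\times10^{-6}$. For constant weights that sum to one, $\bB(\bI+\bC)$ has trace $1$ and determinant $\beta_1\beta_2(1-c_1c_2)$. The slow mode therefore shrinks by a factor $e$ in about $10^6$ rounds with data-proportional weights, and in about $6.4\times10^5$ rounds with uniform weights.

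For the alternating weights $(1,1)$ and $(0,2-1/N)$, we have $N\approx448$. With $\mu=1-1/N$, the successive proposals of child 2 satisfy $\bb_{n+1}=c_1c_2\big(\bb_n+\mu(\bb_n-\bb_{n-1})\big)$. The characteristic roots are complex, with modulus $\sqrt{c_1c_2\mu}$. The same reduction then takes about $1.8\times10^3$ rounds, roughly $560$ times fewer than with data-proportional weights.

The table evaluates the three complexity expressions, without their constants, for $\kappa=10^6$.
\begin{center}
\begin{tabular}{lccc}
\hline
Data shares & Proportional ($\kappa$) & Best constant ($S$) & Best periodic ($N$)\\
\hline
$0.8,\ 0.2$ & $10^6$ & $2.0\times10^5$ & $4.5\times10^2$\\
$0.9,\ 0.099,\ 0.001$ & $10^6$ & $1.0\times10^5$ & $1.3\times10^3$\\
$1/3,\ 1/3,\ 1/3$ & $10^6$ & $6.7\times10^5$ & $3.3\times10^5$\\
\hline
\end{tabular}
\end{center}
Periodic weights give a large gain when two subtrees hold nearly all of the data. With three balanced subtrees, no schedule of bounded period improves the order of the round complexity.

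\small
\begin{thebibliography}{99}
\bibitem{yang} T. Yang, ``Trading computation for communication: Distributed stochastic dual coordinate ascent,'' in \emph{NeurIPS}, 2013.
\bibitem{jaggi} M. Jaggi, V. Smith, M. Tak\'a\v{c}, J. Terhorst, S. Krishnan, T. Hofmann, and M. I. Jordan, ``Communication-efficient distributed dual coordinate ascent,'' in \emph{NeurIPS}, 2014.
\bibitem{cho21} M. Cho, L. Lai, and W. Xu, ``Distributed dual coordinate ascent in general tree networks and communication network effect on synchronous machine learning,'' \emph{IEEE J. Sel. Areas Commun.}, 2021. arXiv:1703.04785.
\bibitem{cho23} M. Cho, L. Lai, and W. Xu, ``Distributed dual coordinate ascent with imbalanced data on a general tree network,'' in \emph{IEEE MLSP}, 2023. arXiv:2308.14783.
\bibitem{ma15} C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richt\'arik, and M. Tak\'a\v{c}, ``Adding vs.\ averaging in distributed primal-dual optimization,'' in \emph{ICML}, 2015.
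\bibitem{rt} P. Richt\'arik and M. Tak\'a\v{c}, ``On optimal probabilities in stochastic coordinate descent methods,'' \emph{Optim. Lett.}, 2016.
\bibitem{bt} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{as15} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{nesterov} Y. Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, 2013.
\bibitem{br} L. Brice\~no-Arias and F. Rold\'an, ``Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting,'' arXiv:2601.12190, 2026.
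\bibitem{cp} A. Chambolle and T. Pock, ``A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions,'' \emph{SMAI J. Comput. Math.}, 2015.
\bibitem{young53} D. Young, ``On Richardson's method for solving linear systems with positive definite matrices,'' \emph{J. Math. and Phys.}, 1953.
\bibitem{young54} D. Young, ``Iterative methods for solving partial difference equations of elliptic type,'' \emph{Trans. Amer. Math. Soc.}, 1954.
\bibitem{ap} J. M. Altschuler and P. A. Parrilo, ``Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule,'' \emph{J. ACM}, 2025.
\bibitem{ba} J. Bok and J. M. Altschuler, ``Accelerating proximal gradient descent via silver stepsizes,'' in \emph{COLT}, 2025.
\bibitem{ass} Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, ``On lower and upper bounds in smooth and strongly convex optimization,'' \emph{J. Mach. Learn. Res.}, 2016.
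\bibitem{vesentini} E. Vesentini, ``On the subharmonicity of the spectral radius,'' \emph{Boll. Un. Mat. Ital.}, 1968.
\end{thebibliography}

\end{document}
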